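# A One-Step Proof of Zhuravlev's Completion Theorem for Recognition Algorithms with Representative Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—Algorithms that vote over weighted conjunctions and weighted training objects are considered for two classes and binary features. Zhuravlev proved that such an algorithm can be completed, with no loss of correct answers on the test sample, so that it recognizes every test object that spans, together with a training object of its class, an interval free of training and test objects of the other class. The induction and case analysis of his proof are replaced by one identity, valid for weights of any sign. His theorems on the sliding check, in which the conjunctions and weights stay fixed, are read off from a single sum.

## 1. DEFINITIONS, NOTATION, AND THE PROBLEM

Objects are vertices of the cube $E^n=\{0,1\}^n$, and $K_1,K_2\subseteq E^n$ are disjoint classes. For $c\in\{1,2\}$, put $\bar c=3-c$. We are given nonempty *training* sets $\tilde K_1\subseteq K_1$, $\tilde K_2\subseteq K_2$ of sizes $k,l$, and nonempty *test* sets $\tilde K'_1\subseteq K_1$, $\tilde K'_2\subseteq K_2$ of sizes $m,q$.

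An elementary conjunction $Q$ *covers* an object $S$ if $Q(S)=1$. The objects it covers form its *interval* $N_Q$. We call $Q$ *admissible for* $K_c$ if it covers some object of $\tilde K_c$ and no object of $\tilde K_{\bar c}$.

For objects $T$ and $S$, let $Q_{TS}$ be the product of all literals that are true at both (the empty product is 1), and let $[T,S]$ be its interval. For every conjunction $Q$,

$$Q(T)=Q(S)=1\iff [T,S]\subseteq N_Q. \tag{1}$$

Indeed, if $Q$ covers $T$ and $S$, then each of its literals is a factor of $Q_{TS}$. The converse holds because $T,S\in[T,S]$. This fact is standard. Such intervals are used in [1], and related constructions appear as spanned patterns [2] and in lazy classification [3].

Our aim is to simplify the proofs of the three theorems of Zhuravlev's paper [1], whose numbering we keep. Theorems 1 and 2 determine the optimum under the sliding check; their joint proof in Section 3 condenses the original argument. We regard Theorem 3, the completion theorem, as the main one, and its new proof is given in Section 4. We know of no earlier proofs other than those in [1]. No outside result is used. Where a definition or formula in [1] has misprinted indices, we adopt the reading used in the proofs there.

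## 2. THE FAMILY OF RECOGNIZING ALGORITHMS

The family is that of [1]. It goes back to Baskakova and Zhuravlev [4]; see [5] for a later account of voting over representative sets. An *algorithm* $\mathcal A$ consists of the following data.

(a) Two disjunctive normal forms (DNFs) $\mathcal D_1,\mathcal D_2$. Here $\mathcal D_c$ is a finite list of conjunctions that are admissible for $K_c$ and together cover $\tilde K_c$.

(b) Real weights $W(Q)$ of the listed conjunctions and $W(T)$ of the training objects.

The estimate of an object $S$ for the class $K_c$ is

$$\Gamma_c(S)=\sum_{Q\in\mathcal D_c}W(Q)\,\sigma(Q)\,Q(S),\qquad \sigma(Q)=\sum_{T\in\tilde K_c\cap N_Q}W(T). \tag{2}$$

A conjunction may be listed more than once, since merging its copies and adding their weights changes no estimate. By (1), formula (2) can be written as

$$\Gamma_c(S)=\sum_{\substack{T\in\tilde K_c,\ Q\in\mathcal D_c\\ [T,S]\subseteq N_Q}}W(T)\,W(Q). \tag{3}$$

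The algorithm assigns $S$ to the class with the larger estimate and *rejects* $S$ in case of a tie. Thus it *recognizes* $S\in K_c$ exactly when the *margin*

$$\Delta_{\mathcal A}(S)=\Gamma_c(S)-\Gamma_{\bar c}(S)$$

is positive.

The *independent check* functional $\varphi_{in}(\mathcal A)$ is the fraction of test objects recognized. In the *sliding check*, each training object $S$ is classified with the terms $T=S$ omitted from (3). As in [1], the DNFs and weights are not rebuilt. The fraction of training objects recognized in this way is $\varphi_{sl}(\mathcal A)$.

## 3. OPTIMIZATION UNDER THE SLIDING CHECK

**Definition 1.** An object $S\in\tilde K_c$ is *isolated* if $[T,S]$ meets $\tilde K_{\bar c}$ for every $T\in\tilde K_c\setminus\{S\}$. The pair $(\mathcal D_1,\mathcal D_2)$ is *sufficient* if, for $c=1,2$ and all distinct $T,S\in\tilde K_c$ with $[T,S]\cap\tilde K_{\bar c}=\emptyset$, some $Q\in\mathcal D_c$ satisfies $[T,S]\subseteq N_Q$.

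**Theorem 1.** *If the pair of DNFs is sufficient and all weights are positive, then every nonisolated training object is recognized in the sliding check.*

**Theorem 2.** *Whatever the DNFs and weights, every isolated training object is rejected in the sliding check.*

**Proof of Theorems 1 and 2.** Let $S\in\tilde K_c$. No conjunction of $\mathcal D_{\bar c}$ covers $S$, so its margin is the sum (3) taken over $T\ne S$. If $S$ is isolated, this sum is empty, because no $N_Q$ with $Q\in\mathcal D_c$ meets $\tilde K_{\bar c}$. If $S$ is not isolated, sufficiency makes the sum nonempty, and positive weights make it positive. ∎

**Corollary 1.** *If $\tilde K_1$ and $\tilde K_2$ contain $p$ and $d$ isolated objects, respectively, then*

$$\max_{\mathcal A}\varphi_{sl}(\mathcal A)=1-\frac{p+d}{k+l}.$$

*Every algorithm with a sufficient pair and positive weights attains this value.*

**Proof.** It remains only to exhibit a sufficient pair. Let $\mathcal D_c$ consist of all $Q_{TS}$ with $T,S\in\tilde K_c$ that are admissible for $K_c$. Those with $T=S$ ensure that $\tilde K_c$ is covered. ∎

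## 4. OPTIMIZATION UNDER THE INDEPENDENT CHECK

**Definition 2.** A test object $S\in\tilde K'_c$ belongs to $\mathcal M_1$ if

$$[T,S]\cap(\tilde K_{\bar c}\cup\tilde K'_{\bar c})=\emptyset\quad\text{for some }T\in\tilde K_c. \tag{4}$$

It belongs to $\mathcal M_2$ if $[T,S]$ meets $\tilde K_{\bar c}$ for every $T\in\tilde K_c$.

**Proposition 1** (cf. [1, Proposition 2]). *An algorithm with nonnegative weights recognizes no object of $\mathcal M_2$.*

**Proof.** For $S\in\mathcal M_2\cap K_c$, the sum (3) is empty, so $\Gamma_c(S)=0\le\Gamma_{\bar c}(S)$. ∎

Let $M_c(\mathcal A)$ be the set of objects of $\tilde K'_c$ recognized by $\mathcal A$.

**Theorem 3.** *Let $\tilde{\mathcal A}$ be any algorithm with real weights. By appending to its DNFs one weighted conjunction $Q_{TS}$ for each $S\in\mathcal M_1$, where $T$ is a training object, and changing the weights of training objects, one can obtain an algorithm $\mathcal A$ that recognizes all of $\mathcal M_1$ and satisfies*

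$$M_1(\tilde{\mathcal A})\subseteq M_1(\mathcal A),\qquad M_2(\tilde{\mathcal A})\subseteq M_2(\mathcal A).$$

*The original entries of the DNFs keep their weights. If all weights of $\tilde{\mathcal A}$ are nonnegative, so are those of $\mathcal A$.*

**Proof.** For each $S\in\mathcal M_1$, choose $T$ as in (4) and append $Q_{TS}$ to the DNF of the class of $S$. This conjunction is admissible, covers $S$, and covers no test object of the other class.

Add $\varepsilon>0$ to the weight of every training object. Each $\sigma(Q)$ becomes $\sigma(Q)+\varepsilon t(Q)$, where $t(Q)\ge1$ is the number of training objects covered by $Q$. This quantity vanishes for at most one $\varepsilon$. Hence, for all small $\varepsilon$, we may give each appended conjunction the weight

$$W(Q)=\frac{1}{\varepsilon\,\bigl(\sigma(Q)+\varepsilon t(Q)\bigr)}, \tag{5}$$

which is positive if the original weights are nonnegative. By (2), an appended conjunction adds exactly $1/\varepsilon$ to the margin of each test object it covers, while the contribution of each original conjunction changes by a fixed multiple of $\varepsilon$. Therefore, for every test object $S$,

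$$\Delta_{\mathcal A}(S)=\frac{\nu(S)}{\varepsilon}+\Delta_{\tilde{\mathcal A}}(S)+\varepsilon\,b(S), \tag{6}$$

where $\nu(S)\ge0$ is the number of appended conjunctions covering $S$, and $b(S)$ does not depend on $\varepsilon$.

The right-hand side is positive for all small $\varepsilon$ whenever $\nu(S)\ge1$ or $\Delta_{\tilde{\mathcal A}}(S)>0$. The first inequality holds on $\mathcal M_1$, and the second on $M_1(\tilde{\mathcal A})\cup M_2(\tilde{\mathcal A})$. These sets are finite, so one $\varepsilon$ serves for all their objects. ∎

**Corollary 2.** *Consider all algorithms with nonnegative weights. Let $\rho$ be the largest number of test objects outside $\mathcal M_1\cup\mathcal M_2$ that one of them recognizes. Then the maximum of $\varphi_{in}$ over these algorithms is $(|\mathcal M_1|+\rho)/(m+q)$.*

**Proof.** Proposition 1 gives the upper bound. To reach it, apply Theorem 3 to an algorithm attaining $\rho$. ∎

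Let us compare the proof of Theorem 3 with the original. The conjunctions $Q_{TS}$, their large weights, and the replacement of a zero object weight by a small one are all due to Zhuravlev [1]. Removing all degeneracies with one small parameter is also a classical device of linear programming [6].

The proof in [1] treats the objects of $\mathcal M_1$ one at a time, first in $K_1$ and then in $K_2$. Each step uses the estimates of the algorithm built so far and splits into two cases, according to whether the new interval contains a training object of nonzero weight. If it does not, the effect of the change must be bounded against the least margin of a recognized object of the other class.

The simplification is to shift all object weights at once and to normalize the new votes by (5). The added conjunctions then do not interact, so no intermediate algorithms, cases, or margin bounds are needed. The signs of the weights also become irrelevant. The first case in [1] tacitly assumes nonnegativity: if the new interval contains just two training objects, of weights $1$ and $-1$, that step changes no estimate.

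The construction is explicit. By (2), $b(S)$ is the margin of $S$ under $\tilde{\mathcal A}$ with all object weights replaced by 1. By (6), any $\varepsilon\in(0,1]$ for which (5) is defined will do, provided that

$$\varepsilon\bigl(|\Delta_{\tilde{\mathcal A}}(S)|+|b(S)|\bigr)<1\ \text{ on }\mathcal M_1,\qquad \varepsilon|b(S)|<\Delta_{\tilde{\mathcal A}}(S)\ \text{ on }M_1(\tilde{\mathcal A})\cup M_2(\tilde{\mathcal A}).$$

The procedure in [1] alters only those object weights that equal zero. For nonnegative weights, our construction can do the same: add $\varepsilon$ only to the chosen objects $T$ of weight zero, and let $t(Q)$ count only these. Each appended conjunction then covers an object of positive weight, so (5) is defined and positive, and (6) holds with a different $b(S)$.

## 5. FURTHER GAINS IN ACCURACY AND ABSORBING CONJUNCTIONS

The proof of Theorem 3 does not use the special form of the appended conjunctions, and it needs (6) only at the objects that are to be recognized. This gives the following statement.

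**Proposition 2.** *Let $\tilde{\mathcal A}$ be any algorithm and $P$ a set of test objects. Suppose that, for $c=1,2$, each $S\in P\cap K_c$ not recognized by $\tilde{\mathcal A}$ is covered by a conjunction $Q_S$ that is admissible for $K_c$ and covers no object of $P\cap K_{\bar c}$. Append each $Q_S$ to the DNF of its class with weight (5), and add $\varepsilon$ to all object weights. For all sufficiently small $\varepsilon>0$, the resulting algorithm recognizes every object of $P$.*

**Proof.** No appended conjunction covers an object of $P$ from the other class, so (6) holds on $P$. Each $S\in P$ has $\nu(S)\ge1$ or $\Delta_{\tilde{\mathcal A}}(S)>0$, and so its margin is positive for all small $\varepsilon$. ∎

Put $R=M_1(\tilde{\mathcal A})\cup M_2(\tilde{\mathcal A})$. The choice $P=R\cup\mathcal M_1$ gives the variant of Theorem 3 noted in [1], in which $Q_{TS}$ is replaced by an absorbing conjunction that still covers no training or test object of the other class.

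The choice $P=R\cup\{S\}$ gives the accuracy gain of [1, Section 5]. An unrecognized $S\in\tilde K'_c$ can be gained, with no recognized test object lost, whenever some interval $[T,S]$ with $T\in\tilde K_c$ avoids $\tilde K_{\bar c}\cup M_{\bar c}(\tilde{\mathcal A})$.
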